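\documentclass[final,3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\slc}{slc}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\begin{frontmatter}
\title{Rank Growth for Uniform Nonlinear Recovery in Banach Spaces}
\author{Claude}
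\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Shen proved that a Banach space has the uniform approximation property (UAP) if the balls of its finite-dimensional subspaces admit nonlinear recovery with a common vanishing gauge and a rank bounded in terms of the dimension alone.
We show that the rank may grow like \(\log R\) with the radius \(R\).
This bound is needed only along a sequence of radii, and the recovery maps need not be continuous.
A single nonlinear recovery of rank \(m\) already yields a linear recovery of rank at most \(m\), with norm controlled by the ratio \(m/\log R\).
The logarithmic order is optimal: for every function \(h\) tending to infinity, we construct a separable space without the approximation property which has exact nonlinear recovery, with a common vanishing gauge and rank at most \(h(R)\log R\), along a sequence of radii.
If the rank bound is imposed at all large radii, then any power of \(\log R\) implies the UAP, while a polynomial bound does not.
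In spaces of type \(p>1\), rank \(o(R^{1-1/p})\) is sufficient.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

An encoder--decoder model on a Banach space \(X\) replaces an input \(x\) by a reconstruction \(Px=DCx\), where \(C:X\to\R^m\) is an encoder and \(D:\R^m\to X\) is a linear decoder.
Suppose that the inputs lie near a subspace \(E\) of dimension \(n\).
The uniform approximation property (UAP) of Pe\l czy\'nski and Rosenthal \cite{PR} says that \(E\) can always be reproduced with a linear encoder, with \(\norm P\) bounded by a constant and \(m\) bounded in terms of \(n\).
Liu and Shen \cite[Theorem~4.9]{LS} proved that nonlinear encoders lead to the same class of spaces and to the same rank bounds.
Their hypothesis, the Gauge-UAP, asks for arbitrarily accurate recovery of every ball \(RB_E\), with a common modulus of continuity and a rank independent of the radius and the accuracy.
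We consider three questions suggested by this theorem.
\begin{enumerate}
\item \textbf{Finite resolution.}
Does one nonlinear recovery, at one radius and one accuracy, give a linear recovery of the same rank?
\item \textbf{Rank growth.}
An encoder may spend more coordinates on a larger ball.
How fast can the rank grow with \(R\) if the UAP is still to follow?
\item \textbf{Optimality.}
Beyond that growth, can nonlinear recovery succeed in a space where linear approximation fails?
\end{enumerate}
To formulate the answers, let \(\rho_X(L,n,R)\) be the least \(m\) such that each subspace \(E\) of dimension at most \(n\) admits a map \(P\) from \(X\) into a subspace of dimension at most \(m\) with
\[ \norm{Px-Py}\leq L\norm{x-y}+1\quad(x,y\in X),\qquad \norm{Px-x}\leq1\quad(x\in RB_E). \]
The Gauge-UAP implies that, for some \(L\), this quantity is bounded in \(R\) for each \(n\).

The first question concerns linearization.
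For Lipschitz maps, the basic results are Lindenstrauss's theorem on nonlinear projections (see \cite[Chapter~7]{BL}) and the theorem of Godefroy and Kalton \cite{GK} that the Lipschitz and linear bounded approximation properties coincide.
H\'ajek and Medina \cite{HM} derive the bounded approximation property from Lipschitz retractions onto sufficiently flat generating compact convex sets.
The argument in \cite{LS} reaches the Lipschitz case through a weak-star limit as \(R\to\infty\).
It gives no estimate at a finite radius, and it needs bounded ranks to keep the limit finite-dimensional.
Write \(k_X(\Lambda,n)\) for the rank needed to fix \(n\)-dimensional subspaces by linear operators of norm at most \(\Lambda\).
Theorem~\ref{thm:one-radius} shows that, for every \(R\geq2\),
\begin{equation}\label{eq:intro-one}
k_X\bigl(600L\sqrt{\alpha\log(e\alpha)},\,n\bigr)\leq\rho_X(L,n,R),\qquad \alpha=\max\Bigl\{1,\frac{\rho_X(L,n,R)}{\log R}\Bigr\}.
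\end{equation}
The norm bound can be taken close to \(L\) when the ratio \(\rho_X(L,n,R)/\log R\) is small.
We use the smoothing method of Bourgain \cite{Bourgain}, in the form given by Begun \cite{Begun}, on finite-dimensional subspaces.
Trace duality and Barvinok's polytope approximation \cite{Barvinok} bound the dimension of the subspaces that have to be considered.

The second question is answered by Theorem~\ref{thm:main}:
\begin{equation}\label{eq:intro-main}
X\text{ has the UAP}\quad\Longleftrightarrow\quad \sup_n\ \liminf_{R\to\infty}\frac{\rho_X(L,n,R)}{\log R}<\infty\ \text{ for some }L.
\end{equation}
More growth is allowed under further assumptions.
If the rank bound holds at all large radii, it may be any power of \(\log R\), with an exponent depending on \(n\).
If \(X\) has type \(p>1\), it may be \(o(R^{1-1/p})\).

For the third question, it is known that some restriction on the rank is necessary.
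Kalton \cite{Kalton2012} proved that every space with separable dual admits approximation with a common vanishing gauge, and Medina \cite{Medina} constructed H\"older retractions onto generating compact convex sets in every separable space.
A related question of Kalton, on Lipschitz-free spaces over uniformly discrete sets, has recently been answered in the negative \cite{OpenAI}.
These results do not locate the rank at which nonlinear and linear approximation separate.
Theorem~\ref{thm:sharp} shows that \(\log R\) in \eqref{eq:intro-main} cannot be replaced by \(h(R)\log R\) for any \(h\to\infty\).
The space constructed there fails even the approximation property (AP), although its recovery maps are exact on \(RB_E\), have relatively compact range, and share the gauge \(C(t+\sqrt t)\).
It is built by the push-out construction of Kislyakov and Pisier (see \cite{Pisier83}), and the AP is disproved by the trace method of Enflo \cite{Enflo} and Davie \cite{Davie}.
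The recovery maps come from Huber's robust estimator \cite{Huber}.

Section~\ref{sec:linearization} contains the definitions and the linearization lemmas.
Section~\ref{sec:UAP} proves \eqref{eq:intro-one} and \eqref{eq:intro-main}.
Section~\ref{sec:sharp} gives the examples and records two remaining gaps.
The appendix proves the linear estimate which makes the main example uniform over all subspaces of a given dimension.

\section{Coarse recovery and linearization}\label{sec:linearization}

All spaces are real.
We write \(B_X\) for the closed unit ball of \(X\) and \(\cF(X)\) for the bounded finite-rank operators on \(X\).
For an arbitrary map \(P\), put
\[ \omega_P(t)=\sup\{\norm{Px-Py}:\norm{x-y}\leq t\},\qquad \rank P=\dim\Span P(X). \]
The radial retraction \(\rad_R\) of \(X\) onto \(RB_X\) is \(2\)-Lipschitz.
The minimum of an empty set is \(+\infty\).

We recall the notation of \cite{LS}.
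The number \(k_X(\Lambda,n)\) is the least \(m\) such that each \(E\subseteq X\) with \(\dim E\leq n\) is fixed pointwise by some \(A\in\cF(X)\) with \(\norm A\leq\Lambda\) and \(\rank A\leq m\).
The UAP means that, for some \(\Lambda\), this number is finite for all \(n\).
For a compact set \(K\subseteq X\), put
\[ d_n(K)=\inf_{\dim E\leq n}\ \sup_{x\in K}\dist(x,E),\qquad \slc_m^\Lambda(K)=\inf_{\substack{A\in\cF(X),\ \norm A\leq\Lambda\\ \rank A\leq m}}\ \sup_{x\in K}\norm{x-Ax}. \]
A vanishing gauge is a nondecreasing subadditive function \(\omega:[0,\infty)\to[0,\infty)\) with \(\omega(0+)=0\).
Its slope is the finite limit of \(\omega(t)/t\) at infinity.
For nondecreasing \(f\), the space \(X\) has the \((\omega,f)\)-UAP if, on every ball of every finite-dimensional subspace \(E\), the identity is a uniform limit of maps \(P:X\to X\) with relatively compact range, \(\omega_P\leq\omega\), and \(\rank P\leq f(\dim E)\).

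\begin{definition}\label{def:recovery}
Let \(L,R\geq1\), and let \(E\subseteq X\) be finite-dimensional.
An \emph{\((L,R)\)-recovery} of \(E\) is a map \(P:X\to X\) such that \(\omega_P(t)\leq Lt+1\) for \(t\geq0\) and \(\norm{Px-x}\leq1\) for \(x\in RB_E\).
We denote by \(\rho_X(L,n,R)\) the least \(m\) such that every \(E\) with \(\dim E\leq n\) has an \((L,R)\)-recovery of rank at most \(m\).
\end{definition}

\begin{remark}\label{rem:comparison}
Clearly \(\rho_X(L,n,R)\leq k_X(L,n)\).
Suppose that \(X\) has the \((\omega,f)\)-UAP and that \(L\geq1\) exceeds the slope of \(\omega\).
Then \(\omega(t)\leq Lt+b\) for some \(b\geq1\).
If \(\omega_P\leq\omega\) and \(P\) has error at most one on \(bRB_E\), then \(x\mapsto P(bx)/b\) is an \((L,R)\)-recovery of \(E\).
Hence \(\rho_X(L,n,R)\leq f(n)\) for every \(R\).
\end{remark}

We begin by linearizing a recovery on a finite-dimensional subspace.
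The averaging estimate \eqref{eq:chord} below is Begun's \cite{Begun}.

\begin{lemma}\label{lem:local}
Let \(E\subseteq G\subseteq X\), with \(\dim E=n\geq1\) and \(\dim G=d<\infty\), and let \(0<\eta\leq1\).
If \(E\) has an \((L,R)\)-recovery with values in a finite-dimensional subspace \(F\), then there is a linear map \(B:G\to F\) with
\[ \norm B\leq(1+\eta)L,\qquad \norm{(B-I)|_E}\leq\frac{4nd}{\eta R}. \]
\end{lemma}

\begin{proof}
Let \(H\) be a \(j\)-dimensional normed space, and let \(g\) be a smooth map on \(H\) with \(\norm{g(x)-g(y)}\leq a\norm{x-y}+b\) for \(x,y\in sB_H\).
We claim that
\begin{equation}\label{eq:chord}
\Bigl\|\frac1{|sB_H|}\int_{sB_H}Dg(x)\,dx\Bigr\|\leq a+\frac{bj}{2s}.
\end{equation}
Fix a unit vector \(v\), and divide \(sB_H\) into chords parallel to \(v\).
The chord above \(w\in sB_{H/\R v}\) has length \(\ell(w)\geq2(s-\norm w)\), so the mean of \(\ell\) is at least \(2s/j\).
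The integral of \(Dg(x)v\) along this chord has norm at most \(a\ell(w)+b\).
Fubini's theorem now gives \eqref{eq:chord}.

Let \(P\) be the recovery.
Choose a locally finite smooth partition of unity \((\varphi_i)\) on \(G\), with \(\varphi_i\) supported in a ball \(x_i+(2L)^{-1}B_G\), and put \(P'x=\sum_i\varphi_i(x)Px_i\).
For \(x,y\in G\), both \(\norm{P'x-P'y}\) and \(\norm{P'x-Py}\) are at most \(L\norm{x-y}+2\).
Let \(s=d/(\eta L)\), and let \(Qx\) be the mean of \(P'\) over \(x+sB_G\).
Then \(Q:G\to F\) is smooth, and \eqref{eq:chord} gives \(\norm{DQ(x)}\leq(1+\eta)L\) for all \(x\in G\).
For \(x\in RB_E\), we have \(\norm{Qx-x}\leq Ls+3\leq4d/\eta\).

Let \(B\) be the mean of \(DQ(x)\) over \(x\in RB_E\).
Then \(\norm B\leq(1+\eta)L\).
The second estimate is \eqref{eq:chord} for \(g=(Q-I)|_E\) on \(RB_E\), with \(a=0\) and \(b=8d/\eta\).
\end{proof}

To pass from subspaces \(G\) to the whole space, we use short representations of tensors.
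Let \(\norm\cdot_\wedge\) denote the projective norm on \(F^*\otimes X\).
When \(F\) is finite-dimensional, the dual of this space is the space of bounded operators from \(X\) to \(F\), with the pairing \(\langle y^*\otimes x,A\rangle=y^*(Ax)\).

\begin{definition}
A finite-dimensional subspace \(F\subseteq X\) has \emph{\((d,\tau)\)-representations} if each \(u\in F^*\otimes X\) with \(\norm u_\wedge<1\) can be written as \(u=\sum_{i=1}^dy_i^*\otimes x_i\) with \(\sum_{i=1}^d\norm{y_i^*}\norm{x_i}\leq\tau\).
\end{definition}

\begin{lemma}\label{lem:global}
Let \(F\) have \((d,\tau)\)-representations, let \(\dim E=n\geq1\), let \(\Lambda>0\), and let \(0\leq\theta<1/n\).
Suppose that every subspace \(G\supseteq E\) with \(\dim G\leq n+d\) admits a linear map \(B:G\to F\) with \(\norm B\leq\Lambda\) and \(\norm{(B-I)|_E}\leq\theta\).
Then there is \(A\in\cF(X)\) with
\[ A|_E=I_E,\qquad \rank A\leq\dim F,\qquad \norm A\leq\frac{\tau\Lambda}{1-n\theta}. \]
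\end{lemma}

\begin{proof}
In the space of linear maps from \(E\) to \(F\), consider the nonempty compact convex sets
\[ \mathcal C=\{S:\norm{S-I|_E}\leq\theta\},\qquad \mathcal D=\{S|_E:\ S:X\to F\text{ linear},\ \norm S\leq\tau\Lambda\}. \]
Suppose that they are disjoint.
After separating them and scaling, we find \(u\in F^*\otimes E\) such that
\[ \tau\Lambda\norm u_\wedge=\max_{S\in\mathcal D}\langle u,S\rangle<\tau\Lambda<\min_{S\in\mathcal C}\langle u,S\rangle, \]
where the projective norm is computed in \(F^*\otimes X\).
Write \(u=\sum_{i=1}^dy_i^*\otimes x_i\) as in the definition, and take the map \(B\) associated with \(G=E+\Span\{x_1,\dots,x_d\}\).
Then \(B|_E\in\mathcal C\) and \(\langle u,B|_E\rangle=\sum_iy_i^*(Bx_i)\leq\tau\Lambda\), a contradiction.

Thus some \(S:X\to F\) satisfies \(\norm S\leq\tau\Lambda\) and \(\norm{(S-I)|_E}\leq\theta\).
We correct it as in \cite[Theorem~4.6]{LS}.
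Let \(\Pi\) be a projection onto \(E\) of norm at most \(n\), and put \(V=I+(S-I)\Pi\).
Since \(\norm{V-I}\leq n\theta\) and \(V|_E=S|_E\), the operator \(A=V^{-1}S\) has the stated properties.
\end{proof}

We shall use the following consequence of \cite[Theorem~1.1]{Barvinok}.
If \(j\geq1\) is an integer and \(\tau^j\geq6\binom{m+j}j^{1/2}\), then every symmetric convex body \(\mathcal K\) of dimension at most \(m\) contains a symmetric polytope \(\mathcal P\) with at most \(8\binom{m+j}j\) vertices such that \(\mathcal K\subseteq\tau\mathcal P\).
Recall also that \(X\) has type \(p\in(1,2]\) with constant \(T\geq1\) if \(\E\norm{\sum_i\varepsilon_ix_i}^p\leq T^p\sum_i\norm{x_i}^p\) for independent symmetric signs \(\varepsilon_i\).

\begin{lemma}\label{lem:representations}
Let \(1\leq\dim F\leq m\) and \(0<\eta\leq1\).
Then \(F\) has \((d,\tau)\)-representations in each of the following cases.
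\begin{enumerate}
\item \(d=\lfloor(5/\eta)^m\rfloor\) and \(\tau=1+\eta\).
\item \(d=8\binom{m+j}j\) and \(\tau=10\sqrt{1+m/j}\), where \(j\geq1\) is an integer.
\item \(d=m+\lceil(2mT/\eta)^{p/(p-1)}\rceil\) and \(\tau=1+\eta\), if \(X\) has type \(p\) with constant \(T\).
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that \(y_1^*,\dots,y_d^*\in B_{F^*}\) and \(B_{F^*}\subseteq\tau\operatorname{conv}\{y_1^*,\dots,y_d^*\}\).
Given a representation of \(u\), expand each of its functionals in terms of the \(y_i^*\) and collect terms.
This shows that \(F\) has \((d,\tau)\)-representations.
For (1), take an \((\eta/2)\)-net of \(B_{F^*}\) with at most \((1+4/\eta)^m\) points, and note that \((1-\eta/2)^{-1}\leq1+\eta\).
For (2), use Barvinok's theorem and \(\binom{m+j}j\leq(e(1+m/j))^j\).

For (3), we use Maurey's sampling argument \cite{Pisier81}.
If \(\norm u_\wedge<1\), then \(u=\E(y^*\otimes x)\) for a finitely valued random pair in \(B_{F^*}\times B_X\).
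Let \(u_N\) be the mean of \(N=d-m\) independent copies of \(y^*\otimes x\), and regard tensors as operators from \(F\) to \(X\).
Let \((e_l,e_l^*)\) be an Auerbach basis of \(F\).
Symmetrization and the type inequality give \(\E\norm{(u-u_N)e_l}\leq2TN^{-(1-1/p)}\leq\eta/m\).
Hence, for some sample, \(u=u_N+\sum_le_l^*\otimes(u-u_N)e_l\) is a representation of the required form.
\end{proof}

\section{Rank growth and the uniform approximation property}\label{sec:UAP}

The preceding lemmas compare the radius of a recovery with the length of the tensor representations over its range.
We first express this comparison in terms of the rank, and then derive the characterizations of the UAP.

\subsection{Linear recovery from one radius}

\begin{theorem}\label{thm:one-radius}
Let \(R\geq2\), and let \(E\subseteq X\) have dimension \(n\geq1\) and an \((L,R)\)-recovery of rank at most \(m\).
In each of the following cases there is \(A\in\cF(X)\) with \(A|_E=I_E\), \(\rank A\leq m\), and \(\norm A\leq\Lambda\).
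\begin{enumerate}
\item \(\Lambda=600L\sqrt{\alpha\log(e\alpha)}\), where \(\alpha=\max\{1,m/\log R\}\).
\item \(\Lambda=(1+\eta)^3L\), where \(0<\eta\leq1\) and \(R\geq(5/\eta)^{3m}\).
\item \(\Lambda=(1+\eta)^3L\), where \(0<\eta\leq1\), \(X\) has type \(p\) with constant \(T\), and \(R\geq16n^2\eta^{-2}(2mT/\eta)^{p/(p-1)}\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(F\) be the span of the range of the recovery.
If \(\dim F<n\), then some \(x\in E\) has \(\dist(x,F)=\norm x=R>1\) by \cite[Lemma~2.c.8]{LT}, which is impossible.
Thus \(n\leq\dim F\leq m\).

Suppose that \(F\) has \((d,\tau)\)-representations and that
\begin{equation}\label{eq:radius}
R\geq8\eta^{-2}n^2(n+d).
\end{equation}
By Lemma~\ref{lem:local}, the hypothesis of Lemma~\ref{lem:global} holds with norm bound \((1+\eta)L\) and \(\theta=\eta/(2n)\).
We obtain an operator of rank at most \(m\) which fixes \(E\) and has norm at most \((1+\eta)^2\tau L\).

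For (2), use Lemma~\ref{lem:representations}(1).
The right side of \eqref{eq:radius} is at most \(16m^2\eta^{-2}(5/\eta)^m\leq(5/\eta)^{3m}\).
For (3), use Lemma~\ref{lem:representations}(3).
The number \(N_0=(2mT/\eta)^{p/(p-1)}\) is at least \(4m^2\), so \(n+d\leq2N_0\) and \eqref{eq:radius} holds.

For (1), let \(j\geq0\) be the largest integer for which \(D=\binom{m+j}j\leq R^{1/10}\).
If \(j\geq1\), then \(D\geq m+1\geq2\) and \(8n^2(n+8D)\leq72D^3\leq R\).
Lemma~\ref{lem:representations}(2) and \eqref{eq:radius}, with \(\eta=1\), give the norm bound \(40L\sqrt{1+m/j}\).
If \(j=0\), take a projection onto \(E\) of norm at most \(\sqrt n\), which exists by the Kadec--Snobar theorem \cite{KS}.
In both cases \(\norm A\leq60L\sqrt s\), where \(s=1+m/(j+1)\).
By the maximality of \(j\), we have \(\log R<10(j+1)\log(es)\), and hence \(s\leq11\alpha\log(es)\).
Since \(\log(es)\leq2\sqrt s\), this gives first \(s\leq484\alpha^2\) and then \(s\leq88\alpha\log(e\alpha)\).
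The bound in (1) follows.
\end{proof}

\subsection{Characterizations of the UAP}

In the next theorem, condition (2) involves only a sequence of radii, which may depend on \(n\).
Condition (3) involves all large radii and includes every power of \(\log R\).

\begin{theorem}\label{thm:main}
Each of the following conditions on a Banach space \(X\) implies the others.
\begin{enumerate}
\item \(X\) has the UAP.
\item For some \(L\geq1\), we have \(\displaystyle\sup_n\liminf_{R\to\infty}\rho_X(L,n,R)/\log R<\infty\).
\item There are \(L\geq1\) and constants \(C_n\geq1\) such that, for each \(n\), we have \(\rho_X(L,n,R)\leq\exp((\log\log R)^{C_n})\) for all sufficiently large \(R\).
\end{enumerate}
If \(X\) has type \(p\in(1,2]\), they are also equivalent to the following condition.
\begin{enumerate}\setcounter{enumi}{3}
\item For some \(L\geq1\) and every \(n\), we have \(\displaystyle\liminf_{R\to\infty}\rho_X(L,n,R)/R^{1-1/p}=0\).
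\end{enumerate}
Moreover, suppose that \(\rho_X(L,n,R)\leq m<\infty\) for one \(R\geq2\), and let \(\Lambda\) be given by any applicable case of Theorem~\ref{thm:one-radius}.
Then \(k_X(\Lambda,n)\leq m\), and
\[ d_m(K)\leq\slc_m^\Lambda(K)\leq(1+\Lambda)d_n(K)\qquad\text{for every compact }K\subseteq X. \]
\end{theorem}

\begin{proof}
The bound \(k_X(\Lambda,n)\leq m\) follows from Theorem~\ref{thm:one-radius}.
The upper width estimate follows from \(\norm{x-Ax}\leq(1+\norm A)\dist(x,E)\) when \(A\) fixes \(E\), and the lower one holds by definition.

By Remark~\ref{rem:comparison}, (1) implies the other conditions.
Assume (2), and let \(\alpha\geq1\) exceed the supremum.
For each \(n\) there is \(R\geq2\) with \(\rho_X(L,n,R)\leq\alpha\log R\).
Hence \(k_X(600L\sqrt{\alpha\log(e\alpha)},n)<\infty\) for all \(n\).
Under (4), case (3) of Theorem~\ref{thm:one-radius} applies with \(\eta=1\) at a suitable radius, so \(k_X(8L,n)<\infty\) for all \(n\).

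Assume (3), fix \(n\), and put \(\varphi(R)=\exp((\log\log R)^{C_n})\) and \(R'=\exp(2\varphi(R))\).
As \(R\to\infty\), we have \(5^{\varphi(R)}=o(R')\) and \(\varphi(R')=o(R)\).
We can therefore fix \(R\) so that the rank bound holds at \(R\) and \(R'\), and
\[ \theta:=2L\,\frac{4n(n+5^{\varphi(R)})}{R'}+\frac{4n(n+\varphi(R'))}{R}\leq\frac1{2n}. \]
Let \(1\leq\dim E\leq n\).
Take an \((L,R)\)-recovery and an \((L,R')\)-recovery of \(E\), with values in subspaces \(F\) and \(F'\) of dimensions at most \(\varphi(R)\) and \(\varphi(R')\), respectively.
Let \(G\supseteq E\) have dimension at most \(n+5^{\varphi(R)}\).
Lemma~\ref{lem:local}, with \(\eta=1\), gives linear maps \(B':G\to F'\) and \(B:E+F'\to F\) of norm at most \(2L\).
For \(x\in E\), we have \(BB'x-x=B(B'x-x)+(Bx-x)\), and so \(\norm{(BB'-I)|_E}\leq\theta\).
By Lemmas~\ref{lem:representations}(1) and~\ref{lem:global}, we conclude that \(k_X(16L^2,n)\leq\varphi(R)\).
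\end{proof}

\begin{remark}
Let \(X\neq\{0\}\) have the \((\omega,f)\)-UAP, and let \(L_0\) be the slope of \(\omega\), so that \(L_0\geq1\).
Remark~\ref{rem:comparison} and Theorem~\ref{thm:one-radius}(2) give \(k_X(L_0+\eta,n)\leq f(n)\) for every \(\eta>0\).
This is the linearization statement of \cite[Theorem~4.9]{LS}, with the same rank and the same constant.
\end{remark}

\section{H\"older retractions and optimality of the rank bounds}\label{sec:sharp}

We now construct nonlinear recoveries which have no comparable linear counterpart.
All of them are obtained from one retraction onto a Hilbertian subspace of \(L_1\).
Finite sets carry the uniform probability, and \(\norm\cdot_p\) is the corresponding \(L_p\)-norm.

\subsection{Retractions onto subspaces of \texorpdfstring{\(L_1\)}{L1}}

Let \(\Omega\) be a finite set, let \(q\geq4\), and let \(Y\subseteq\R^\Omega\) be a subspace such that
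\begin{equation}\label{eq:moments}
\norm y_4\leq2\norm y_2,\qquad \norm y_q\leq\sqrt q\,\norm y_2\qquad(y\in Y).
\end{equation}
By H\"older's inequality, \(\norm y_2\leq4\norm y_1\) on \(Y\).
Let \(|\cdot|\) be a norm on \(Y\) with \(|y|\leq\beta\norm y_2\), where \(\beta\leq1/4\), and define
\begin{equation}\label{eq:pushout}
\norm x=\min_{y\in Y}\bigl(|y|+\norm{x-y}_1\bigr)\qquad(x\in\R^\Omega).
\end{equation}
Since \(|y|\leq\norm y_1\), this norm extends \(|\cdot|\).
Uniformly continuous sections of quotient maps with Hilbertian kernel were obtained by Kalton \cite{Kalton2004}.
We need a H\"older exponent close to one, with an explicit constant.

\begin{lemma}\label{lem:huber}
There is an absolute constant \(C_0\geq1\) such that, in the setting above, some map \(\sigma\) from the unit ball of \eqref{eq:pushout} to \(Y\) fixes the points of \(Y\) in this ball and satisfies
\[ \omega_\sigma(t)\leq t+C_0\beta\sqrt q\,t^{1-1/q}. \]
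\end{lemma}

\begin{proof}
Let \(b=2^{24}\), let \(\psi(t)=\max\{-b,\min\{t,b\}\}\), and let \(\Pi\) be the orthogonal projection onto \(Y\).
For \(x\in\R^\Omega\), define
\[ \Gamma_x(y)=\Pi\bigl(y+\psi(x-y)\bigr)\qquad(y\in Y). \]
The fixed points of \(\Gamma_x\) are the minimizers of Huber's convex functional \(y\mapsto\E\Psi(x-y)\), where \(\Psi'=\psi\).
In particular, they form a convex set.

Suppose that \(\norm x_1\leq3\), and let \(y,y'\in\mathcal Y=\{y\in Y:\norm y_2\leq4\sqrt b\}\).
The set \(\Delta\) on which \(|x-y|>b\) or \(|x-y'|>b\) has measure at most \(2(3+4\sqrt b)/b\leq2^{-8}\).
For real \(s\), the function \(t\mapsto t+\psi(s-t)\) is \(1\)-Lipschitz and is constant for \(|s-t|\leq b\).
Therefore,
\[ \norm{\Gamma_x(y)-\Gamma_x(y')}_2\leq\norm{(y-y')\one_\Delta}_2\leq\tfrac14\norm{y-y'}_4\leq\tfrac12\norm{y-y'}_2. \]
Also \(\norm{\Gamma_x(0)}_2\leq\norm{\psi(x)}_2\leq\sqrt{3b}\).
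Thus \(\Gamma_x\) is a contraction of \(\mathcal Y\) into its interior.
Its fixed point \(\sigma(x)\) is isolated, and by convexity it is the only fixed point in \(Y\).
It follows that the fixed point \(\sigma(x)\) exists and is unique for every \(x\in Y+3B_{L_1}\), and that
\[ \sigma(0)=0,\qquad \sigma(x+y)=\sigma(x)+y\quad(y\in Y). \]

Let \(\norm x_1,\norm{x'}_1\leq3\) and \(y\in\mathcal Y\), and put \(w=\psi(x-y)-\psi(x'-y)\).
Then \(\norm w_\infty\leq2b\) and \(\norm w_1\leq\norm{x-x'}_1\).
By \eqref{eq:moments} and duality,
\[ \norm{\Gamma_x(y)-\Gamma_{x'}(y)}_2=\norm{\Pi w}_2\leq\sqrt q\,\norm w_{q/(q-1)}\leq(2b)^{1/4}\sqrt q\,\norm{x-x'}_1^{1-1/q}. \]
Hence \(\norm{\sigma(x)-\sigma(x')}_2\leq C_0\sqrt q\,\norm{x-x'}_1^{1-1/q}\), with \(C_0=2(2b)^{1/4}\).

Finally, let \(x,x'\) lie in the unit ball of \eqref{eq:pushout}, and put \(t=\norm{x-x'}\leq2\).
Write \(x=y+v\) and \(x'-x=y'+v'\), where \(y,y'\in Y\), \(\norm v_1\leq1\), and \(|y'|+\norm{v'}_1=t\).
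Then \(\sigma(x')-\sigma(x)=y'+\sigma(v+v')-\sigma(v)\), and the estimate follows.
\end{proof}

We shall use the elementary inequality
\begin{equation}\label{eq:gauge-to-coarse}
C(t+\sqrt t)\leq(C+C^2)t+1\qquad(C,t\geq0).
\end{equation}
The following example shows that the norm bound in Theorem~\ref{thm:one-radius}(1) must depend on \(m/\log R\), and that the exponential radius in Theorem~\ref{thm:one-radius}(2) cannot be avoided.

\begin{example}\label{ex:cube}
Let \(q=\log R\geq16\) and \(\Omega=\{-1,1\}^m\).
Let \(Y\) be the span of the coordinate functions, with \(|y|=q^{-1/2}\norm y_2\), and let \(X\) be \(\R^\Omega\) with the norm \eqref{eq:pushout}.
Khintchine's inequality gives \eqref{eq:moments}.
The map \(Px=R\sigma(\rad_1(x/R))\) fixes \(RB_Y\).
Since \(R^{1/q}=e\), it satisfies \(\omega_P(t)\leq(2+2eC_0)(t+\sqrt t)\).
By \eqref{eq:gauge-to-coarse}, it is an \((L,R)\)-recovery of \(Y\) of rank \(m\), with \(L\) an absolute constant.

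A linear operator \(A\) of rank at most \(m\) which fixes \(Y\) is a projection onto \(Y\).
Its average over the translations of \(\Omega\), which are isometries of \(X\), is the orthogonal projection \(\Pi\).
For \(\delta=2^m\one_{\{\xi\}}\), we have \(\norm\delta\leq1\) and \(\norm{\Pi\delta}=\sqrt{m/q}\).
Hence \(\norm A\geq\sqrt{m/\log R}\).
\end{example}

\subsection{A space without the approximation property}\label{subsec:space}

To exclude linear operators of every finite rank, we iterate \eqref{eq:pushout}.
The cube is replaced at each step by a smaller set whose points are almost orthogonal.

\begin{lemma}\label{lem:system}
Let \(a\geq16\) and \(q\geq4\) be powers of two, and let \(m=a^6q\).
On a set \(\Omega\) with \(a^{8q}\) points there are \(q\)-wise independent symmetric signs \(\chi_{i,l}\), \(i\leq m\), \(l\leq a\), such that the functions \(g_i=a^{-1/2}\sum_l\chi_{i,l}\) satisfy
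\begin{equation}\label{eq:kernel}
\Bigl|\frac1m\sum_{i=1}^mg_i(\xi)g_i(\zeta)-\one_{\{\xi=\zeta\}}\Bigr|\leq\frac1a\qquad(\xi,\zeta\in\Omega).
\end{equation}
The functions \(g_i\) are orthonormal and bounded by \(\sqrt a\), and their span satisfies \eqref{eq:moments}.
\end{lemma}

\begin{proof}
Let \(\Omega=\mathbb F_2^d\), where \(2^d=a^{8q}\).
Put \(\chi_{i,l}(\xi)=(-1)^{\langle v_{i,l},\xi\rangle+b_{i,l}}\), with all \(v_{i,l}\in\mathbb F_2^d\) and \(b_{i,l}\in\mathbb F_2\) independent and uniform.
The probability that some nonempty family of at most \(q\) of the vectors \(v_{i,l}\) has sum zero is at most \((eam/q)^q2^{-d}=(e/a)^q<1/2\).
Outside this event, the signs are symmetric and \(q\)-wise independent on \(\Omega\).

For fixed \(\xi,\zeta\), the products \(g_i(\xi)g_i(\zeta)\) are independent, lie in \([-a,a]\), and have mean \(\one_{\{\xi=\zeta\}}\).
By Hoeffding's inequality, \eqref{eq:kernel} fails for some pair with probability at most \(2a^{16q}\exp(-a^2q/2)<1/2\).
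Thus both requirements can be met.
The moments of order at most \(q\) of a linear combination of the signs agree with those for independent signs, so Khintchine's inequality gives \eqref{eq:moments}.
\end{proof}

Fix a function \(h:[1,\infty)\to(0,\infty)\) tending to infinity, and an integer \(c\geq4\) with \(2^c\geq8C_0\).
Choose positive integers \(k_1<k_2<\cdots\) such that \(h(R)\geq2^{6(c+j)+1}\) for \(R\geq k_j\).
Put \(a_{k_j}=2^{c+j}\), and put \(a_k=2^{c+k}\) for the other \(k\geq1\).
Then
\begin{equation}\label{eq:a}
16\leq a_k\leq2^{c+k},\qquad \sum_ka_k^{-1/2}<\infty,\qquad \sum_k\frac{C_0}{a_k}\leq\frac14.
\end{equation}
Starting from a large power of two \(m_1\), define
\[ q_k=\frac{m_k}{a_k^6},\qquad R_k=a_k^{q_k},\qquad m_{k+1}=R_k^8,\qquad \beta_k=\frac{a_k}{\sqrt{m_k}}. \]
If \(m_k\geq2^{12(c+k+1)}\), then \(q_k\geq\sqrt{m_k}\) and \(m_{k+1}\geq2^{\sqrt{m_k}}\geq m_k^{12}\).
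By induction, we may thus assume that
\begin{equation}\label{eq:growth}
m_k\geq\max\{a_k,a_{k+1}\}^{12},\qquad m_{k+1}\geq m_k^{12},\qquad \sum_k\frac1{q_k}\leq\frac12.
\end{equation}
In particular, \(\beta_k\leq1/4\) and \(\beta_k\to0\), while \((R_k)\) is increasing and \(R_k\geq k\).

Take disjoint sets \(\Omega_k\) with \(m_k\) points.
Let \((g_i)_{i\in\Omega_k}\) be the system on \(\Omega_{k+1}\) given by Lemma~\ref{lem:system} for \(a_k\) and \(q_k\), and let \(Y_{k+1}\) be its span.
Put \(X_k=\R^{\Omega_k}\), and define
\[ J_k:X_k\to Y_{k+1},\qquad J_kx=\frac1{a_k}\sum_{i\in\Omega_k}x(i)g_i. \]
Then \(\norm x_2=\beta_k\norm{J_kx}_2\).
Give \(X_1\) the \(L_1\)-norm.
If \(X_k\) has been given a norm bounded by its \(L_1\)-norm, then \(|J_kx|=\norm x_{X_k}\) defines a norm on \(Y_{k+1}\) with \(|y|\leq\beta_k\norm y_2\), and we give \(X_{k+1}\) the norm \eqref{eq:pushout}.
Each \(J_k\) is an isometry.
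We identify \(X_k\) with \(Y_{k+1}\subseteq X_{k+1}\), and let \(X\) be the completion of \(\bigcup_kX_k\).

An element \(x\in X_k\) is now a function on each \(\Omega_j\) with \(j\geq k\).
We write \(\norm x_{p,j}\) for its norm in \(L_p(\Omega_j)\), so that
\begin{equation}\label{eq:levels}
\norm x_X\leq\norm x_{1,k}\leq\norm x_{2,k}=\beta_k\norm x_{2,k+1}\leq4\beta_k\norm x_{1,k+1}\qquad(x\in X_k).
\end{equation}
For \(\zeta\in\Omega_k\), let \(\delta_\zeta=m_k\one_{\{\zeta\}}\in X_k\).
By construction, \(B_X\) is the closed absolutely convex hull of all these vectors.

\begin{proposition}\label{prop:noAP}
The space \(X\) fails the approximation property.
\end{proposition}

\begin{proof}
The inclusions are multiples of isometries for the \(L_2\)-norms.
Hence the orthogonal projections \(X_j\to X_k\), \(j\geq k\), define one projection \(\Pi_k\) on \(\bigcup_jX_j\).
For \(\zeta\in\Omega_{k+1}\), we have
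\begin{equation}\label{eq:projected-atom}
\Pi_k\delta_\zeta=\sum_{i\in\Omega_k}g_i(\zeta)g_i,\qquad \norm{\Pi_k\delta_\zeta}_{2,k+1}\leq2\sqrt{m_k},
\end{equation}
by \eqref{eq:kernel}.
We claim that
\begin{equation}\label{eq:atoms}
\norm{\Pi_k\delta_\zeta}_{2,k}\leq2a_k\qquad(\zeta\in\Omega_j,\ j>k).
\end{equation}
For \(k=j-1\), this is \eqref{eq:projected-atom}.
The other cases follow by downward induction, since \(\norm{\Pi_kx}_{2,k}\leq\beta_k\norm{\Pi_{k+1}x}_{2,k+1}\) and \(\beta_ka_{k+1}\leq a_k\).
Thus \(\Pi_k\) extends to \(X\), with norm at most \(2a_k\).

For a bounded operator \(T\) on \(X\), put \(\tr_k(T)=m_k^{-1}\tr(\Pi_kT)\).
Then \(\tr_k(I)=1\).
Since \(\norm{\Pi_k}/m_k\to0\), we have \(\tr_k(T)\to0\) for every \(T\in\cF(X)\).
For \(\xi\in\Omega_{k+1}\), define \(\phi_\xi\in X^*\) by
\[ \phi_\xi(x)=\frac{(\Pi_{k+1}x)(\xi)}{m_{k+1}}-\frac{(\Pi_kx)(\xi)}{m_k}. \]
Every \(x\in X_{k+1}\) equals \(\E_\xi\,x(\xi)\delta_\xi\), where \(\xi\) is uniform in \(\Omega_{k+1}\).
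Consequently,
\begin{equation}\label{eq:trace}
\tr_{k+1}(T)-\tr_k(T)=\E_\xi\,\phi_\xi(T\delta_\xi).
\end{equation}
For \(k\geq2\), we estimate \(\norm{\phi_\xi}=\sup_\zeta|\phi_\xi(\delta_\zeta)|\) according to the set \(\Omega_j\) containing \(\zeta\).

If \(j=k+1\), then \(|\phi_\xi(\delta_\zeta)|\leq1/a_k\) by \eqref{eq:kernel} and \eqref{eq:projected-atom}.
If \(j=k\), then \(\delta_\zeta=m_ka_k^{-1}g_\zeta\) on \(\Omega_{k+1}\), so \(|\phi_\xi(\delta_\zeta)|\leq|g_\zeta(\xi)|/a_k\leq a_k^{-1/2}\).

If \(j\geq k+2\), put \(x=\Pi_{k+1}\delta_\zeta\).
The numbers \(x(\xi)\) and \((\Pi_kx)(\xi)\) are the inner products of \(x\) with \(\delta_\xi\) and \(\Pi_k\delta_\xi\) in \(L_2(\Omega_{k+1})\).
By \eqref{eq:projected-atom}, \eqref{eq:atoms}, and \eqref{eq:growth},
\[ |\phi_\xi(\delta_\zeta)|\leq2a_{k+1}\bigl(m_{k+1}^{-1/2}+2m_k^{-1/2}\bigr)\leq1/a_k. \]

If \(j<k\), we use \(\norm{\delta_\zeta}_{2,j}^2=m_j\), \(\beta_l^{-2}\leq m_l\), and \(m_1\cdots m_{k-1}\leq m_{k-1}^2\) to obtain
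\[ \E_\xi|\phi_\xi(\delta_\zeta)|^2\leq m_k^{-2}\norm{\delta_\zeta}_{2,k+1}^2\leq m_{k-1}^3/m_k. \]
There are at most \(2m_{k-1}\) such points \(\zeta\).
The mean of the maximum of \(|\phi_\xi(\delta_\zeta)|\) over them is therefore at most \((2m_{k-1}^4/m_k)^{1/2}\leq1/a_k\).

Together these estimates give \(\E_\xi\norm{\phi_\xi}\leq2a_k^{-1/2}\).
By \eqref{eq:a} and \eqref{eq:trace}, the functional \(T\mapsto\lim_k\tr_k(T)\) has the form \(\sum_ix_i^*(Tx_i)\) with \(\sum_i\norm{x_i^*}\norm{x_i}<\infty\).
It vanishes on \(\cF(X)\) and equals one at the identity.
By Grothendieck's criterion \cite[Theorem~1.e.4]{LT}, no such functional exists on a space with the AP.
\end{proof}

\subsection{Uniform nonlinear recovery}

We keep the space \(X\) of Section~\ref{subsec:space}.
The retractions of Lemma~\ref{lem:huber} can be composed through all levels, and this recovers large balls of \(X_k\) within \(X_k\).

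\begin{proposition}\label{prop:retraction}
For \(0<R\leq R_k\), there is a map \(N:X\to X_k\) with bounded range which fixes \((R/2)B_{X_k}\) pointwise and satisfies \(\omega_N(t)\leq4\max\{t,\sqrt t\}\).
\end{proposition}

\begin{proof}
For \(l\geq k\), let \(\sigma_l:B_{X_{l+1}}\to X_l\) be given by Lemma~\ref{lem:huber}, and put \(N_lx=R\sigma_l(x/R)\) on \(RB_{X_{l+1}}\).
Since \(\beta_l\sqrt{q_l}=a_l^{-2}\) and \(R^{1/q_l}\leq a_l\), we have
\[ \norm{N_lx}\leq\norm x+\frac{C_0R}{a_l^2},\qquad \omega_{N_l}(t)\leq\Bigl(1+\frac{C_0}{a_l}\Bigr)\max\{t,t^{1-1/q_l}\}. \]
By the first estimate and \eqref{eq:a}, the composition \(N_kN_{k+1}\cdots N_j\) is defined on \((R/2)B_{X_{j+1}}\).
These compositions extend one another, because \(N_j\) fixes the points of \(X_j\).
We have \(\prod_l(1+C_0/a_l)\leq2\) and \(\prod_l(1-1/q_l)\geq1/2\), so each composition has modulus at most \(2\max\{t,\sqrt t\}\).
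Their common extension is thus defined on \((R/2)B_X\) by continuity.
Composing it with \(\rad_{R/2}\) gives \(N\).
\end{proof}

An arbitrary \(n\)-dimensional subspace need not be close to a prescribed \(X_k\).
The next proposition, proved in the appendix, handles the remaining part by a linear operator of bounded rank.

\begin{proposition}\label{prop:modulo}
For every \(n\) there are integers \(l(n)\) and \(r(n)\) such that each \(E\subseteq X\) with \(\dim E\leq n\) admits \(A\in\cF(X)\) with
\[ \norm A\leq134,\qquad \rank A\leq r(n),\qquad (I-A)E\subseteq X_{l(n)}. \]
\end{proposition}

\begin{theorem}\label{thm:sharp}
There is an absolute constant \(C\) with the following property.
For every \(h:[1,\infty)\to(0,\infty)\) tending to infinity, there are a separable Banach space \(X\) without the AP and a function \(\varphi\) such that:
\begin{enumerate}
\item \(\varphi(R)\leq h(R)\log R\) for an unbounded set of \(R\), and \(\varphi(R)\leq2R^8\) for all large \(R\);
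\item for every \(n\), all sufficiently large \(R\) (depending only on \(n\)), and every \(E\subseteq X\) with \(\dim E\leq n\), there is a map \(P:X\to X\) with relatively compact range such that
\[ Px=x\quad(x\in RB_E),\qquad \omega_P(t)\leq C(t+\sqrt t),\qquad \rank P\leq\varphi(R). \]
\end{enumerate}
In particular, \(\log R\) cannot be replaced by \(h(R)\log R\) in Theorem~\ref{thm:main}(2), and the bound in Theorem~\ref{thm:main}(3) cannot be replaced by \(2R^8\).
\end{theorem}

\begin{proof}
The space \(X\) of Section~\ref{subsec:space} is separable and fails the AP by Proposition~\ref{prop:noAP}.
Put \(\varphi(R)=2m_k\) for \(R_{k-1}<R\leq R_k\), \(k\geq2\).
Then \(\varphi(R)=2R_{k-1}^8\leq2R^8\).
For \(k=k_j\geq2\), the choice of \(k_j\) gives \(\varphi(R_k)=2a_k^6q_k\leq h(R_k)\log R_k\).
This proves (1).

Fix \(n\), and let \(R_{k-1}<R\leq R_k\), with \(k\) so large that \(k\geq l(n)\) and \(m_k\geq r(n)\).
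Given \(E\), take \(A\) from Proposition~\ref{prop:modulo} and \(N\) from Proposition~\ref{prop:retraction}, and define
\[ Px=A\rad_R(x)+270\,N\Bigl(\frac{x-Ax}{270}\Bigr). \]
If \(x\in RB_E\), then the argument of \(N\) lies in \((R/2)B_{X_k}\), and so \(Px=x\).
The range of \(P\) is a bounded subset of \(A(X)+X_k\), which has dimension at most \(2m_k\).
Finally, \(\omega_P(t)\leq268t+1080\max\{t,\sqrt t\}\), which proves (2).
By \eqref{eq:gauge-to-coarse}, we have \(\rho_X(C+C^2,n,R)\leq\varphi(R)\) for each \(n\) and all large \(R\).
Since the UAP implies the AP, the last assertion follows.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the optimal order of growth along a sequence of radii.
Two finer questions are not settled here.
The norm bounds in Theorem~\ref{thm:one-radius}(1) and Example~\ref{ex:cube} differ by a factor of order \(\sqrt{\log(e\alpha)}\).
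For bounds imposed at all large radii, we do not know the threshold between the growth in Theorem~\ref{thm:main}(3) and polynomial growth.
\end{remark}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Linear recovery modulo a finite-dimensional subspace}

We prove Proposition~\ref{prop:modulo} by treating first the quotients \(Q_k=L_1(\Omega_k)/Y_k\), then their \(\ell_1\)-sum, and finally \(X\).
We use the UAP of \(L_1\) in the following form \cite{PR}: there is a nondecreasing function \(\kappa\) such that \(k_{L_1(\Omega)}(2,n)\leq\kappa(n)\) for every finite set \(\Omega\).
The first lemma passes to a quotient when an operator is small on the kernel.

\begin{lemma}\label{lem:descent}
Let \(\pi:Z\to Z/W\) be a quotient map, and let \(B:Z\to V\) be a bounded operator of rank at most \(r\).
There is an operator \(\overline B:Z/W\to V\) of rank at most \(r\) with \(\norm{\overline B\pi-B}\leq r\norm{B|_W}\).
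\end{lemma}

\begin{proof}
Expand \(B|_W\) in an Auerbach basis of \(B(Z)\), and extend the coefficient functionals to \(Z\) by the Hahn--Banach theorem.
This gives an extension \(B':Z\to B(Z)\) of \(B|_W\) with norm at most \(r\norm{B|_W}\).
The operator \(B-B'\) vanishes on \(W\) and induces \(\overline B\).
\end{proof}

For a subspace \(G\subseteq Y_k\), let \(\Pi_G\) be the orthogonal projection of \(L_2(\Omega_k)\) onto \(G\).
The next lemma approximates it on \(Y_k\) by an operator of norm at most two on \(L_1(\Omega_k)\).

\begin{lemma}\label{lem:gaussian}
Fix an integer \(N\geq1\) and \(\theta>0\).
To each \(G\subseteq Y_k\) with \(\dim G\leq N\) we can assign a partition \(\mathcal A_G\) of \(\Omega_k\) so that the operators \(S_G=\E(\,\cdot\mid\mathcal A_G)-\E\) have the following properties.
\begin{enumerate}
\item For all large \(k\), we have \(\norm{S_Gy-\Pi_Gy}_1\leq\theta\norm y_1\) for all such \(G\) and all \(y\in Y_k\).
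\item If \(S'_{G'}\) is assigned in the same way for another fixed pair \((N',\theta')\), then \(\E(S_Gf\cdot S'_{G'}f)\to0\) as \(k\to\infty\), uniformly over \(G\perp G'\) and \(\norm f_\infty\leq1\).
\end{enumerate}
\end{lemma}

\begin{proof}
An \(L_2\)-unit vector in \(Y_{k+1}\) is a combination of \(q_k\)-wise independent signs, whose coefficients have square sum one and modulus at most \(a_k^{-1/2}\).
Its first \(q_k\) moments are those of the same combination of independent signs.
Since \(a_k,q_k\to\infty\), the central limit theorem and Khintchine's inequality show that each moment tends to the corresponding standard Gaussian moment.
By the method of moments and the Cram\'er--Wold theorem, the joint law of an orthonormal tuple of fixed length in \(Y_k\) tends to the standard Gaussian law.
This holds for every sequence of such tuples, so the limits below are uniform.

Divide \(\R\) into finitely many nondegenerate intervals so that a standard Gaussian variable has \(L_1\)-distance less than \(\theta/(8N)\) from its conditional expectation on them.
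Choose an orthonormal basis \((y_i)\) of \(G\), and let \(\mathcal A_G\) be generated by the preimages of these intervals under the \(y_i\).
Products of the intervals have positive Gaussian measure and null boundary, and the variables are bounded in \(L_2\).
Therefore, for large \(k\), we have
\[ \norm{y_i-\E(y_i\mid\mathcal A_G)}_1\leq\frac\theta{8N},\qquad \norm{\E(y'\mid\mathcal A_G)}_1\leq\frac\theta8 \]
for every \(i\) and every \(L_2\)-unit vector \(y'\in Y_k\) orthogonal to \(G\).
The elements of \(Y_k\) have mean zero, so \(\norm{S_Gy-\Pi_Gy}_1\leq\theta\norm y_2/4\leq\theta\norm y_1\).

For (2), the joint Gaussian limit shows that the partitions associated with \(G\) and \(G'\) are asymptotically independent.
They have a bounded number of atoms, and the functions \(S_Gf\) and \(S'_{G'}f\) have mean zero and are bounded by two.
This proves the assertion.
\end{proof}

\begin{lemma}\label{lem:quotient}
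For every \(n\) and \(\varepsilon>0\) there is \(r\) such that, for all large \(k\), any \(x_1,\dots,x_n\in Q_k\) admit an operator \(B\) on \(Q_k\) with \(\rank B\leq r\), \(\norm B\leq33\), and \(\norm{Bx_i-x_i}\leq\varepsilon\norm{x_i}\) for all \(i\).
\end{lemma}

\begin{proof}
It is enough to obtain the error \(12\varepsilon\) for unit vectors \(x_i\) and \(\varepsilon\leq1/2\).
Let \(\pi:L_1(\Omega_k)\to Q_k\) be the quotient map, and write \(x_i=\pi f_i\) with \(\norm{f_i}_1=1\).

We first remove the large values.
Choose \(b\) with \(8\kappa(n)\sqrt{n/b}\leq\varepsilon\).
The set \(\Delta=\{\max_i|f_i|>b\}\) has measure at most \(n/b\).
Let \(T_0\) be an operator on \(L_1(\Omega_k)\), of norm at most two and rank at most \(\kappa(n)\), which fixes each \(f_i\one_\Delta\).
By the Cauchy--Schwarz inequality, the operator \(f\mapsto\pi T_0(f\one_\Delta)\) has norm at most \(8\sqrt{n/b}\) on \(Y_k\).
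Put \(f_i'=f_i-f_i\one_\Delta\), so that \(\norm{f_i'}_\infty\leq b\).
Lemma~\ref{lem:descent} gives an operator \(B_0\) on \(Q_k\) with
\[ \rank B_0\leq\kappa(n),\qquad\norm{B_0}\leq3,\qquad \norm{(I-B_0)x_i-\pi f_i'}\leq\varepsilon. \]

Next, fix an integer \(M\geq2nb^2/\varepsilon^2\), and define \(r_j=\kappa(n+r_1+\dots+r_{j-1})\) for \(1\leq j\leq M\).
These numbers do not depend on \(k\).
We construct mutually orthogonal subspaces \(G_j\subseteq Y_k\) with \(\dim G_j\leq r_j\).
Given \(H_j=G_1+\dots+G_{j-1}\), let \(T_j\) be an operator on \(L_1(\Omega_k)\), of norm at most two and rank at most \(r_j\), which fixes \(H_j\) and all \(f_i'\).
Let \(G_j\) be the orthogonal complement of \((Y_k\ominus H_j)\cap\ker T_j\) in \(Y_k\ominus H_j\).
Then \(\dim G_j\leq r_j\) and
\begin{equation}\label{eq:invariance}
T_j(I-\Pi_{G_j})Y_k\subseteq H_j\subseteq Y_k.
\end{equation}
Let \(S_j\) be the operator assigned to \(G_j\) by Lemma~\ref{lem:gaussian} for \((N,\theta)=(r_j,\varepsilon/r_j)\).

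Each \(S_j\) is an orthogonal projection in \(L_2(\Omega_k)\).
Put \(s_i=\sum_{j=1}^M\norm{S_jf_i'}_2^2\).
By Lemma~\ref{lem:gaussian}(2), as \(k\to\infty\) we have, uniformly in the \(x_i\),
\[ s_i=\E\Bigl(f_i'\sum_jS_jf_i'\Bigr)\leq b\Bigl\|\sum_jS_jf_i'\Bigr\|_2=b\,(s_i+o(1))^{1/2}. \]
Thus \(s_i\leq2b^2\) for large \(k\).
By the choice of \(M\), there is \(j\) with \(\norm{S_jf_i'}_2\leq\varepsilon\) for all \(i\).

For this \(j\), the operator \(\pi T_j(I-S_j)\) has norm at most six and maps \(f_i'\) within \(2\varepsilon\) of \(\pi f_i'\).
By \eqref{eq:invariance} and Lemma~\ref{lem:gaussian}(1), its norm on \(Y_k\) is at most \(2\varepsilon/r_j\).
Lemma~\ref{lem:descent} gives an operator \(B_1\) on \(Q_k\) with \(\rank B_1\leq r_M\), \(\norm{B_1}\leq7\), and \(\norm{(I-B_1)\pi f_i'}\leq4\varepsilon\).
The operator \(B=I-(I-B_1)(I-B_0)\) has rank at most \(\kappa(n)+r_M\), norm at most \(33\), and error at most \(12\varepsilon\) at each \(x_i\).
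\end{proof}

Let \(Q_{>l}\) be the \(\ell_1\)-sum of the spaces \(Q_k\), \(k>l\).
The next lemma is a variant of the known stability of the UAP under vector-valued \(L_p\)-spaces; compare \cite[Section~9]{Heinrich}.

\begin{lemma}\label{lem:sum}
For every \(n\) and \(\varepsilon>0\) there is \(r\) such that, for all large \(l\), any \(x_1,\dots,x_n\in Q_{>l}\) admit an operator \(B\) on \(Q_{>l}\) with \(\rank B\leq r\), \(\norm B\leq66\), and \(\norm{Bx_i-x_i}\leq\varepsilon\norm{x_i}\) for all \(i\).
\end{lemma}

\begin{proof}
It is enough to obtain the error \(2\varepsilon\) for unit vectors.
Apply Lemma~\ref{lem:quotient} in each coordinate.
This gives a diagonal operator \(B'\) of norm at most \(33\), with values in an \(\ell_1\)-sum of subspaces \(F_k\subseteq Q_k\) whose dimensions are bounded in terms of \(n\) and \(\varepsilon\).
The vectors \(u_i=B'x_i\) satisfy \(\norm{u_i-x_i}\leq\varepsilon\).
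Put \(w_k=\sum_i\norm{u_i(k)}\), so that \(\sum_kw_k\leq33n\).

Identify \(F_k\) with \(\R^{\dim F_k}\) by an Auerbach basis.
Its norm then lies between the \(\ell_\infty\)-norm and the \(\ell_1\)-norm, and such norms form a compact family.
We can therefore divide \(\{k:w_k>0\}\) into a number of classes bounded in terms of \(n\) and \(\varepsilon\), with the following properties.
Within a class, the dimensions agree, any two norms differ by a factor of at most two, and for each \(i\) the vectors \(u_i(k)/w_k\) form a set of \(\ell_1\)-diameter at most \(\varepsilon/(33n)\).
For \(k\) in a class \(\mathcal S\), define
\[ (B''u)(k)=\frac{w_k}{\sum_{j\in\mathcal S}w_j}\sum_{j\in\mathcal S}u(j), \]
and put \((B''u)(k)=0\) if \(w_k=0\).
Then \(\norm{B''}\leq2\), the rank of \(B''\) is bounded in terms of \(n\) and \(\varepsilon\), and \(\norm{B''u_i-u_i}\leq\varepsilon(33n)^{-1}\sum_kw_k\leq\varepsilon\).
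Take \(B=B''B'\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulo}]
Let \(Z\) be the \(\ell_1\)-sum of the spaces \(L_1(\Omega_k)\), \(k\geq1\), and let \(Z_{>l}\) consist of the sequences supported on \(k>l\).
By the definition of the norm of \(X\), the map \(\Sigma z=\sum_kz_k\) is a quotient map from \(Z\) onto \(X\).
Let \(\pi_l:Z\to Q_{>l}\) be the coordinatewise quotient map which discards the first \(l\) coordinates.
Each element of \(Q_{>l}\) has a preimage of the same norm in \(Z_{>l}\).
Put \(\gamma_l=4\sup_{k\geq l}\beta_k\), so that \(\gamma_l\to0\).
We claim that, when \(\gamma_l\leq1/2\),
\begin{align}
\norm{\Sigma z}&\leq\norm{\pi_lz}+2\gamma_l\norm z&&(z\in Z_{>l}),\label{eq:compare-one}\\
\norm{\pi_lz}&\leq2\gamma_l\norm z&&(z\in\ker\Sigma).\label{eq:compare-two}
\end{align}

For \eqref{eq:compare-one}, take \(z'\in Z_{>l}\) with \(\pi_lz'=\pi_lz\) and \(\norm{z'}=\norm{\pi_lz}\).
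Then \(z_k-z_k'\in Y_k=X_{k-1}\), and \eqref{eq:levels} gives \(\norm{\Sigma(z-z')}\leq\gamma_l\norm{z-z'}\leq2\gamma_l\norm z\).

For \eqref{eq:compare-two}, put \(s_k=z_1+\dots+z_k\in X_k\), so that \(\norm{s_k}_X\to0\).
The vector \(s_k\) has a preimage under \(\Sigma\) of norm \(\norm{s_k}_X\), supported on the first \(k\) coordinates.
Subtracting it from the truncation of \(z\) shows that finitely supported sequences are dense in \(\ker\Sigma\).
We may thus assume that \(s_k=0\) for large \(k\).
Put \(s=\sum_{k>l}\norm{s_k}_{1,k}\).
Since \(s_k-z_k\in Y_k\), we have \(\norm{\pi_lz}\leq s\).
For \(k>l\), \eqref{eq:levels} gives
\[ \norm{s_k}_{1,k}\leq\gamma_l\norm{s_k}_{1,k+1}\leq\gamma_l\bigl(\norm{z_{k+1}}_{1,k+1}+\norm{s_{k+1}}_{1,k+1}\bigr). \]
Summing, we obtain \(s\leq\gamma_l(\norm z+s)\), and \eqref{eq:compare-two} follows.

Put \(\varepsilon=1/(4n)\), and take \(r\geq1\) from Lemma~\ref{lem:sum} for \(n\) and \(\varepsilon/2\).
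Fix \(l\) so large that this lemma applies and \(300r\gamma_l\leq\varepsilon\).
Both \(r\) and \(l\) depend only on \(n\).
After enlarging \(E\), we may assume that \(\dim E=n\).
Let \((e_i,e_i^*)\) be an Auerbach basis of \(E\), with the functionals extended to \(X\) with norm one.
Write \(e_i=\Sigma z^i\) with \(\norm{z^i}\leq2\), and let \(v^i\in Z_{>l}\) be the part of \(z^i\) supported on \(k>l\).
Then \(e_i-\Sigma v^i\in X_l\).

Choose \(B\) on \(Q_{>l}\) with \(\rank B\leq r\), \(\norm B\leq66\), and \(\norm{B\pi_lz^i-\pi_lz^i}\leq\varepsilon\).
By lifting an Auerbach basis of its range, we obtain a linear map \(U:B(Q_{>l})\to Z_{>l}\) with \(\pi_lU=I\) and \(\norm U\leq r\).
By \eqref{eq:compare-one}, we have \(\norm{\Sigma U}\leq1+2r\gamma_l\leq2\).
The operator \(A_0=\Sigma UB\pi_l:Z\to X\) therefore has norm at most \(132\), and by \eqref{eq:compare-two} its norm on \(\ker\Sigma\) is at most \(264\gamma_l\).
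Lemma~\ref{lem:descent} gives \(A_1\in\cF(X)\) with \(\rank A_1\leq r\) and \(\norm{A_1\Sigma-A_0}\leq\varepsilon\).
In particular, \(\norm{A_1}\leq133\).

The vector \(UB\pi_lz^i-v^i\in Z_{>l}\) has norm at most \(134r\), and its image under \(\pi_l\) has norm at most \(\varepsilon\).
By \eqref{eq:compare-one}, we have \(\norm{A_0z^i-\Sigma v^i}\leq2\varepsilon\), and hence \(\norm{A_1e_i-\Sigma v^i}\leq4\varepsilon=1/n\).
The operator
\[ A=A_1+\sum_{i=1}^ne_i^*\otimes(\Sigma v^i-A_1e_i) \]
has norm at most \(134\) and rank at most \(r+n\), and \((I-A)e_i=e_i-\Sigma v^i\in X_l\) for every \(i\).
\end{proof}

\end{document}
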